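# When a graph signal is worth a snapshot: a sharp threshold for blind detection of weak communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when the communities of a time-varying network are inferred from filtered white noise instead of from its edges. For a planted partition with two equal groups, in the limit where the two edge probabilities meet, $m$ graph signals are statistically equivalent to $\rho m$ observed networks. We show that this exchange rate has a sharp threshold as the number of nodes $n$ grows. We assume mean degree $\log n\le d\le n^{o(1)}$, i.i.d. inputs with a density of bounded variation, and a known low-pass filter with a fixed attenuation profile. Then $\rho\to0$ if the mean attenuation is a constant factor below $\frac d2\log n$, and $\rho\to1$ if it is a constant factor above. In general blockmodels, we also show that $O(d^{3/2}\log n)$ suitably sized consensus steps on a bounded input let one signal identify its entire graph. The positive results use exact observations and exhaustive search.

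**Index terms:** graph signal processing, topology inference, stochastic blockmodel, community detection, lower bounds

## 1. Introduction

In many networked systems we can measure the nodes but not the links. Blind community detection seeks the groups of such a network directly from the nodal data [1–4]. Schaub, Segarra and Wai [1] considered signals obtained by filtering white noise on independent draws of a stochastic blockmodel (SBM). For two equal groups and under a condition on the signal covariance, they proved that spectral clustering of the sample covariance is consistent, however close the two edge probabilities are. Many signals can therefore outperform one fully observed snapshot of the network. They left the characterization of this trade-off open.

The available guarantees suggest that a signal is worth very little. The covariance bound in [1] requires $m\ge n$ signals. Roddenberry et al. [2] guarantee exact recovery from about $(c_1-c_2)^{-2}$ signals, where $c_1$ and $c_2$ are the covariances within and between groups. For a filter of norm at most one, this is at least of order $n^2$. By contrast, a single snapshot of logarithmic degree can suffice [5]. This leads to the following question:

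*How many snapshots is a graph signal worth to the best possible estimator?*

**Contributions and outline.** We answer this question for weak communities, letting the difference of the edge probabilities tend to zero before $n$ grows. For the degrees, inputs and low-pass filters of Section 2, a signal is asymptotically worth either nothing or a whole snapshot, except possibly at one critical point. At that point the mean attenuation of the filter equals the entropy of the graph per node. Below it, every estimator needs an unbounded factor more signals than snapshots. Above it, the performance of observed edges is attained, and no filter can do better.

All-or-nothing transitions are known for sparse regression and planted subgraphs [6, 7], and a discrete unknown can sometimes be read from one precise linear measurement [8]. Here the input is unknown as well, and we know of no earlier result of this kind for graph signals. Our proof adapts the polynomial method that Guth, following Dvir, used for the multilinear Kakeya problem [9].

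Section 2 sets up the problem and Section 3 proves the threshold. Section 4 treats specific filters, including a result for communities of any strength. Section 5 discusses limitations.

## 2. Problem Formulation

**Planted partition.** Let $n\ge4$ be even and let $\sigma\in\{\pm1\}^n$ be a uniformly random balanced labeling. The graph $G$ contains each edge $ij$ independently with probability $p+\varepsilon\sigma_i\sigma_j$. Its edge set, adjacency matrix and combinatorial Laplacian are $E$, $A$ and $L$. We put
$$d=np,\qquad u=\tfrac d2\log n,\qquad X=(L-d\mathbf I)/\sqrt d,$$
and assume $\log n\le d\le n^{o(1)}$. At $\varepsilon=0$ the graph is Erdős–Rényi, with entropy $(1+o(1))nu$. Note that $n\log n=o(nu)$.

**Graph signals and filters.** A signal is $y=H(G)w$. The entries of $w$ are i.i.d., independent of $G$, centered and of unit variance. Their fixed density has total variation at most $V$, and so is bounded by $V$. Uniform and Gaussian inputs qualify. We consider the low-pass filters
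$$H(G)=\exp(-u\,\psi(X)),\tag{1}$$
where $\psi$ is fixed and nondecreasing, with $|\psi(x)|\le C(1+|x|)$. For each $n$, interpolation expresses (1) as a polynomial in $L$. We write $h_1,\dots,h_n$ for the eigenvalues of $H(G)$.

**Limiting spectrum.** For a standard Gaussian $N$ and $\operatorname{Im}\zeta>0$, let
$$s(\zeta)=\mathbb E\frac1{N-\zeta},\qquad r(\zeta)=\mathbb E\frac1{|N-\zeta|^2},\qquad \omega(\zeta)=\zeta-s(\zeta).$$
On each vertical line, $r$ decreases from $\infty$ to $0$ with nonzero derivative. Hence $\Gamma=\{r=1\}$ is a real-analytic curve in the open upper half-plane.

Biane [10] showed that $\omega$ maps $\Omega=\{r<1\}$ conformally onto the upper half-plane and extends to a homeomorphism taking $\Gamma$ to $\mathbb R$. Moreover, $s(\zeta)=\int d\mu(x)/(x-\omega(\zeta))$, where $\mu$ is the free convolution of the standard Gaussian and semicircle laws (cf. [11]). The law $\mu$ is symmetric and has a positive continuous density. The *mean attenuation* of (1), measured from its peak gain, is $u\,\mathcal A(\psi)$, where
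$$\mathcal A(\psi)=\int\psi\,d\mu-\inf\psi\ \in[0,\infty].$$

**Typical graphs.** Write $z_i=X_{ii}$. Fix sets $\mathcal T_n$ of Erdős–Rényi probability $1-o(1)$ such that every sequence of graphs from $\mathcal T_n$ has the following properties.

- **(T1)** All degrees are at most $3d$, $|E|=(1+o(1))nd/2$, and $\|A-p\mathbf 1\mathbf 1^\top\|=o(d)$.
- **(T2)** The empirical law of the $z_i$ tends to the standard Gaussian, and $\sum_i z_i^2\le2n$.
- **(T3)** For each fixed $R$ and large $n$, at most $\sqrt n$ nodes have a cycle in their radius-$R$ neighborhood.

Such sets exist by the Chernoff bound and [12], the central limit theorem with a second moment estimate, and a first moment count of cycles, respectively.

> **Problem 1.** Given $m$ independent signals, each on its own draw of $G$, find the number of observed graphs that yields the same optimal accuracy in estimating $\sigma$. All model parameters other than $\sigma$ are known.

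## 3. Algorithm and Theoretical Analysis

A *band* $B$ is a half-line $(-\infty,x)$ or $(-\infty,x]$, and $P_B(G)$ is the spectral projection of $X$ onto $B$. Algorithm 1 tries to recover a graph from one signal. It uses a blurred copy of the signal to make a short list of candidates, and the exact signal to choose among them. Unless stated otherwise, probabilities refer to $\varepsilon=0$, and "w.h.p." means with probability $1-o(1)$.

> **Algorithm 1.** Graph recovery from one signal.
> 1. **Input:** $y$; constants $x_*$, $\ell$, $\kappa$. Put $B=(-\infty,x_*]$ and $\eta=e^{-u\ell}$.
> 2. Form $\tilde y=y+\eta\xi$, where the $\xi_i$ are i.i.d. with density $e^{-|x|}/2$.
> 3. Compute $F=\mathbb E[P_B(G)\mid\tilde y]$. Let $\Pi$ project onto its eigenvectors with eigenvalue below $1/n$.
> 4. If $\operatorname{rank}\Pi\ge\kappa n$, let $\mathcal L(\Pi)=\{G'\in\mathcal T_n:\operatorname{tr}(\Pi P_B(G'))\le\sqrt n\}$. Otherwise let $\mathcal L(\Pi)$ be empty.
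> 5. **Output:** any $\hat G\in\mathcal L(\Pi)$ with $\|H(\hat G)^{-1}y\|\le n$, or the empty graph if there is none.

The analysis has three steps. We first reduce Problem 1 to the estimation of edges (Proposition 1). We then show that the list is always short (Proposition 2). Finally, we show that the list can miss $G$ only where the density of $\tilde y$ is low (Proposition 3). Both sides of the threshold follow from these facts (Theorem 1).

**Proposition 1.** *Fix $n$, $p$, the filter and the input law. There is $\rho_n\in[0,1]$ with the following property. For every loss function and every $\tau>0$, the optimal expected losses from $\lfloor\tau/\varepsilon^2\rfloor$ signals and from $\lfloor\rho_n\tau/\varepsilon^2\rfloor$ observed graphs have the same limit as $\varepsilon\to0$. Moreover,*
$$\left|\rho_n-\frac{\operatorname{Var}(\mathbb E[A_{12}\mid y])}{p(1-p)}\right|\le\frac2{n-1}.\tag{2}$$

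**Proof.** We use Le Cam's method of limit experiments [13]. Let $\hat A=\mathbb E[A\mid y]$. The likelihood ratio of one signal is the conditional expectation of that of the graph, so it equals
$$1+\varepsilon U_\sigma+O(\varepsilon^2),\qquad U_\sigma=\sum_{i<j}\frac{\sigma_i\sigma_j(\hat A_{ij}-p)}{p(1-p)}.$$
The remainder is uniform in $y$ and has mean zero. By the central limit theorem, the likelihood ratios of the whole sample converge jointly to $\exp(W_\sigma-\frac12\operatorname{Var}W_\sigma)$, where $W$ is centered Gaussian with covariance $\tau\operatorname{Cov}(U)$. They are bounded in $L^2$. The optimal loss is the expected minimum of finitely many linear functions of them, so it converges too.

Under relabeling of nodes, arrays indexed by pairs split into three inequivalent irreducible spaces. These are the constants, a space of dimension $n-1$, and the space $\mathcal W$ of arrays with zero row sums. By Schur's lemma, $\operatorname{Cov}(\hat A)$ acts on each as a scalar in $[0,p(1-p)]$. Define $\rho_np(1-p)$ as the scalar on $\mathcal W$. Taking the trace gives (2).

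The array $\sigma_i\sigma_j+1/(n-1)$ lies in $\mathcal W$. Thus $W_\sigma=W_0+W'_\sigma$, where $W_0$ is independent of $W'$ and the law of $W'$ depends on the signal model only through $\rho_n\tau$. The factor involving $W_0$ is common to all $\sigma$ and integrates to one. The same computation applies to observed graphs, with $1$ in place of $\rho_n$. ∎

We next relate the spectral projections of a typical graph to its edges. We use the classical factorization of resolvents along the paths of a tree. Put $g_i=1/(z_i-\zeta)$ and
$$[T_R(\zeta)]_{ik}=d^{-R/2}\sum g_{i_0}g_{i_1}\cdots g_{i_R},$$
summed over self-avoiding paths of length $R$ from $i$ to $k$. Let $D_\zeta=\operatorname{diag}(|g_i|)$.

For fixed $R$, the columns excluded by (T3) have total squared norm $n^{1/2+o(1)}$, and we neglect them throughout. In all other columns, each entry comes from at most one path. Let $T_R^\flat$ use only the paths of a subgraph with adjacency matrix $A^\flat$. Bounding paths by walks gives
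$$\tfrac1n\|T_R^\flat\|_F^2\le r(\zeta)\,\|D_\zeta A^\flat D_\zeta/d\|^R+o(1).\tag{3}$$
For the whole graph, $\|D_\zeta AD_\zeta/d\|\to r(\zeta)$ by (T1) and (T2).

**Lemma 1.** *For $\zeta\in\Omega$, $\omega=\omega(\zeta)$ and typical graphs,*
$$\lim_{R_0\to\infty}\limsup_{n\to\infty}\frac1n\Big\|(X-\omega)^{-1}-\sum_{R\le R_0}T_R(\zeta)\Big\|_F^2=0.$$

**Proof.** Let $\phi$ be column $k$ of the sum, and root the tree around $k$ at $k$. Then $\phi_k=g_k$, and $\phi_j=g_j\phi_i/\sqrt d$ when $j$ is a child of $i$. At a node $i$ of depth less than $R_0$, the vector $(X-\omega)\phi-e_k$ therefore equals
$$\phi_i\Big(s(\zeta)-\frac1d\sum_{j\text{ child of }i}g_j\Big)=\phi_i\Big(s(\zeta)-\frac{(Ag)_i}d+O(1/d)\Big).$$
By (T1) and (T2), the bracket tends to zero in mean square over $i$. For each $i$, the sum of $|\phi_i|^2$ over the roots $k$ is bounded. These entries thus contribute $o(n)$ to the squared Frobenius norm.

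At depth $R_0$ the entry is $s(\zeta)\phi_i$, and at each child of such a node it is $-\phi_i/\sqrt d$. These entries contribute at most $(|s|^2+3)\|T_{R_0}\|_F^2$, which is $O(nr^{R_0})+o(n)$ by (3). We conclude using $\|(X-\omega)^{-1}\|\le1/\operatorname{Im}\omega$. ∎

Taking traces shows that the eigenvalue distribution of $X$ tends to $\mu$. Since $\operatorname{tr}X^2=O(n)$, the spectral averages of $\psi$ and of $\min(\psi,\ell)$ converge as well.

**Lemma 2.** *Fix a band $B$. If $G,G'$ are typical and $\|P_B(G)-P_B(G')\|_F^2=o(n)$, then they differ in $o(nd)$ edges.*

**Proof.** As a function of $\omega$, $1/(z-\zeta)$ is the Stieltjes transform of a probability measure $\mu_z$. This measure depends continuously on $z\in\mathbb R$, and it has a positive density because $\Gamma$ avoids the real axis. Define
$$c_f(z,z')=\iint\frac{f(x)-f(x')}{x-x'}\,d\mu_z(x)\,d\mu_{z'}(x').$$
For $f(x)=1/(x-\omega)$ we have $c_f(z_i,z_j)=-g_ig_j$. The entries of $T_R$ are $O(1/d)$ for $R\ge2$. Hence Lemma 1 gives
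$$\sum_{ij\in E}\Big|f(X)_{ij}+\frac{c_f(z_i,z_j)}{\sqrt d}\Big|^2=o(n),\qquad\sum_{ij\in E_0}|f(X)_{ij}|^2=o(n)\tag{4}$$
for every set $E_0$ of $O(nd)$ non-edges.

Any bounded smooth $f$ with bounded derivative is a bounded pointwise limit, together with its derivative, of linear combinations of these functions and their conjugates. To see this, cut off $f$, convolve with the Poisson kernel, and take Riemann sums. The eigenvalue distribution converges, and by (T1) and (T2) the law of $(z_i,z_j)$ over edges tends to a product of Gaussians. So (4) extends to such $f$ by dominated convergence.

Let $x_0$ be the endpoint of $B$. Let $f$ decrease smoothly from $1$ to $0$ within $[x_0-\delta,x_0+\delta]$, where $\delta\le1$. Then
$$|c_f(z,z')|\ge c_*(z,z'):=\iint_{x<x_0-1,\ x'>x_0+1}\frac{d\mu_z(x)\,d\mu_{z'}(x')}{x'-x}.$$
The function $c_*$ is continuous, positive and independent of $\delta$. Applying (4) to both graphs on $E\setminus E'$ yields
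$$\frac1d\sum_{ij\in E\setminus E'}c_*(z_i,z_j)^2\le C\|f(X)-f(X')\|_F^2+o(n)\le C'n\,\mu([x_0-\delta,x_0+\delta])+o(n).$$
Let $\delta\to0$. Since the law of $(z_i,z_j)$ over edges is tight, $|E\setminus E'|=o(nd)$. The same holds with $G$ and $G'$ exchanged. ∎

We can now show that a large subspace nearly orthogonal to a band leaves few possibilities for the graph.

**Proposition 2.** *For fixed $\kappa>0$ and $B$, we have $|\mathcal L(\Pi)|\le e^{o(nu)}$ uniformly over orthogonal projections $\Pi$.*

**Proof.** Let $J\to\infty$ so slowly that $d^J=n^{o(1)}$ and $(3J)^J=d^{o(1)}$. Call a pair $(i,k)$ *marked* if $|\Pi_{ik}|\ge d^{-J}$. There are at most $nd^{2J}$ marked pairs. A path is marked if its endpoints form a marked pair. An edge is *rich* if, for some $R\le J$, it lies on at least $d^{R-3/2}$ marked paths of length $R$.

*Step 1: for $G\in\mathcal L(\Pi)$, all but $o(nd)$ edges are rich.* Suppose instead that, along a sequence of pairs $(\Pi,G)$, at least $\delta nd$ edges are not rich. Let $A^\flat$ be the adjacency matrix of the rich edges. By tightness, Montel's theorem and the Arzelà–Ascoli theorem, we can pass to a subsequence on which:

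- the measures $\frac1n\operatorname{tr}(\Pi\,\mathbf 1\{X\in\cdot\})$ tend to a measure $\nu$, which has mass at least $\kappa$ and vanishes on the interior of $B$;
- each $\frac1n\operatorname{tr}(\Pi T_R(\zeta))$ tends to an analytic function $t_R(\zeta)$;
- $\|D_\zeta A^\flat D_\zeta/d\|$ tends to a continuous function $b(\zeta)\le r(\zeta)$.

We claim that $b<r$ everywhere, in the spirit of the usual bound for walks confined to part of an expander. Let $a=(|g_i|)_i$, so that $D_\zeta AD_\zeta/d=aa^\top/n+o(1)$ in norm. If $b(\zeta)=r(\zeta)$, a nonnegative unit top eigenvector of $D_\zeta A^\flat D_\zeta$ must approach $a/\|a\|$. This forces the sum of $a_i^2a_j^2$ over non-rich edges to be $o(nd)$. But the nodes with $|z_i|>M$ touch at most $6nd/M^2$ edges, and $a_i$ is bounded below at all other nodes. For large $M$ this is a contradiction.

Now fix $R$. Unmarked paths contribute $O(nd^{R-J})=o(n)$ to $\operatorname{tr}(\Pi T_R)$. There are $O(nd^{R-1/2})$ marked paths containing a non-rich edge, so their part of $T_R$ has squared Frobenius norm $o(n)$. Cauchy–Schwarz and (3) then give $|t_R|^2\le r\,b^R$.

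Consequently $\Phi=\sum_Rt_R$ is analytic on $\{b<1\}$, an open set containing $\Omega\cup\Gamma$. By Lemma 1,
$$\Phi(\zeta)=\int\frac{d\nu(x)}{x-\omega(\zeta)}\qquad(\zeta\in\Omega).$$
By Stieltjes inversion, $\nu$ has density $\operatorname{Im}\Phi(\zeta)/\pi$ at $\omega(\zeta)$ for $\zeta\in\Gamma$. The function $\operatorname{Im}\Phi$ is real-analytic along $\Gamma$ and vanishes on an arc. Hence $\nu=0$, a contradiction.

*Step 2: rich edges are cheap to describe.* Two distinct edges lie on at most $4R^2(3d)^{R-2}$ common paths of length $R$. A greedy choice therefore shows that a rich edge is either a marked pair or lies on $d^{1/2}/(4J^33^J)$ marked paths, of length at most $J$, that share no other edge.

Declare each edge a *seed* independently with probability $1/J$. Each of these paths has all its other edges among the seeds with probability at least $J^{-J}$, independently. So at least one does, with probability $1-o(1)$. We can thus fix $o(nd)$ seeds such that all but $o(nd)$ edges lie on a marked path of length at most $J$ whose other edges are seeds.

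Given $\Pi$ and the seeds, these edges belong to a known set of at most $nd^{2J}(3d+1)^{2J}=n^{1+o(1)}$ pairs. There are $e^{o(nu)}$ ways to choose at most $nd$ of those pairs. There are also $n^{o(nd)}=e^{o(nu)}$ choices for the seeds and the remaining edges. ∎

For the lower bound, we allow side information $S$, which may be any function of $G$. In Algorithm 1 we then use $F=\mathbb E[P_B(G)\mid\tilde y,S]$. Let $q_G$ and $q_S$ be the densities of $\tilde y$ given $G$ and given $S$.

**Proposition 3.** *Fix $x_*$, $\ell>\psi(x_*)$ and $\delta>0$. Fix $\kappa\in(0,\frac12)$ with $2\kappa(\ell-\psi(x_*))\le\delta$. Then, w.h.p.,*
$$G\in\mathcal L(\Pi)\qquad\text{or}\qquad\log q_S(\tilde y)\le nu\,(\psi(x_*)+\delta).$$

**Proof.** Given $(\tilde y,S)$, the mean of $\operatorname{tr}(\Pi P_B(G))$ is $\operatorname{tr}(\Pi F)\le1$. By Markov's inequality, w.h.p. either $G\in\mathcal L(\Pi)$ or $\operatorname{rank}\Pi<\kappa n$.

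Condition on $S$ from now on. Put $h_*=e^{-u\psi(x_*)}$ and $K=h_*/\eta$, so that $K$ grows faster than every power of $n$. Let $k=\lceil(1-\kappa)n\rceil$. Call a value $x$ of $\tilde y$ *bad* if $F(x)$ has at least $k$ eigenvalues $\ge1/n$ and $q_S(x)\ge h_*^{-n}K^{2\kappa n}$. It suffices to show that bad points have probability $o(1)$, uniformly in $S$.

*Cubes.* Tile $\mathbb R^n$ by cubes of side $\eta/n$. Because of the Laplace noise, every $q_G$ varies by a factor of at most $e$ on each cube. Consider the cubes $Q$ that contain a bad point $x_Q$, and let $\pi_0$ be their total probability. Each has probability at least $e^{-1}n^{-n}K^{-(1-2\kappa)n}$, so their number is
$$N_0\le e\,n^nK^{(1-2\kappa)n}.$$

Let $\mathcal V$ be the range of an $n\times k$ standard Gaussian matrix, which has norm at most $n$ w.h.p. Its projection onto the top $k$ eigenvectors of $F(x_Q)$ is a $k\times k$ Gaussian matrix. The least singular value of the latter exceeds $1/n$ with probability $1-O(n^{-1/2})$ [14]. By averaging, we can fix $\mathcal V$ and retain cubes of total probability at least $\pi_0/2$ for which
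$$v^\top F(x_Q)v\ge n^{-5}\quad\text{for all unit }v\in\mathcal V.\tag{5}$$

*A bisecting hypersurface.* The polynomial ham sandwich theorem of Stone and Tukey (see [9]) states that fewer than $\binom{D+k}k$ finite absolutely continuous measures on $\mathbb R^k$ can be bisected simultaneously by a nonzero polynomial of degree at most $D$. Apply it to the projections onto $\mathcal V$ of Lebesgue measure on the retained cubes. We obtain a hypersurface $Z\subset\mathbb R^n$ that bisects every retained cube. Its unit normal $\mathbf n$ lies in $\mathcal V$, and its degree is
$$D\le kN_0^{1/k}+1\le Cn^3K^{1-\kappa}.$$

A hypersurface bisecting the unit cube has area at least $1/n$. Indeed, the Efron–Stein inequality for the indicator of one side shows that the areas of its $n$ coordinate projections sum to at least one. Thus $Z\cap Q$ has area at least $\operatorname{vol}(Q)/\eta$. Together with (5), this gives
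$$\mathcal J:=\mathbb E\int_Z\|P_B(G)\mathbf n\|^2q_G\ \ge\ \frac{\pi_0}{2e^2n^5\eta}.$$

*Counting crossings.* Fix $G$ and a unit vector $v$ in the range of $P_B(G)$. Almost every line parallel to $v$ meets $Z$ at most $D$ times. On such a line, $q_G$ is bounded by its total variation. Since shifting $y$ by $v$ shifts $w$ by $H^{-1}v$,
$$\int_Z|\langle v,\mathbf n\rangle|\,q_G\le D\,\|\partial_vq_G\|_{L^1}\le DV\|H^{-1}v\|_1\le DV\sqrt n/h_*.$$
Summing over an orthonormal basis of the range gives $\mathcal J\le DVn^{3/2}/h_*$. Comparing the two bounds on $\mathcal J$ yields $\pi_0\le n^{O(1)}K^{-\kappa}=o(1)$. ∎

We now combine the three propositions.

**Theorem 1.** *Let $\log n\le d\le n^{o(1)}$, and let the input and the filter (1) be as in Section 2.*

*(a) If $\mathcal A(\psi)<1$, then $\rho_n\to0$.*

*(b) If $\mathcal A(\psi)>1$, then $\rho_n\to1$. Moreover, on an Erdős–Rényi graph, Algorithm 1 with suitable constants w.h.p. errs on only $o(nd)$ edges.*

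**Proof of (a).** Rescale the filter so that $\inf\psi=0$, and fix $\theta>0$ with $\mathcal A<1-\theta$. Let $S$ reveal $A$ on a fixed set of $\lfloor\theta\binom n2\rfloor$ pairs. Given $\delta>0$, choose $x_*$ with $\psi(x_*)\le\delta$, and any $\ell>\delta$.

We first show that the list misses $G$. W.h.p., we have $\|\tilde y\|\le2n$ and
$$\Pr(G\mid S)=e^{-(1-\theta+o(1))nu},\qquad \sup q_G\le V^n/\det H=e^{(\mathcal A+o(1))nu}.$$
Sum $\Pr(G\mid S)\,q_G(x)$ over such graphs in the list at $x$, and integrate over $\|x\|\le2n$. Proposition 2 gives
$$\Pr(G\in\mathcal L(\Pi))\le o(1)+e^{(\mathcal A-1+\theta+o(1))nu}=o(1).$$

By Proposition 3, it follows that $\log q_S(\tilde y)\le2\delta nu$ w.h.p. Also, $\log q_S\le\ell nu$ always. Writing $\mathsf h$ for differential entropy, we obtain $\mathsf h(\tilde y\mid S)\ge-(2\delta+o(1))nu$.

Next we remove the blur. We use $I(G;\tilde y\mid S)\le I(G;y\mid S)$, the Gaussian upper bound on entropy, and $\mathsf h(w)\ge-n\log V$. They give
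$$\mathsf h(\tilde y\mid S)-\mathsf h(y\mid S)\le\mathsf h(\tilde y\mid G)-\mathsf h(y\mid G)\le O(n)+u\,\mathbb E\operatorname{tr}(\psi(X)-\ell)_+.$$
The last term is at most $Cnu/\ell$, because $(\psi-\ell)_+\le\psi^2/\ell$ and $\mathbb E\operatorname{tr}X^2=O(n)$. Since $\|H\|\le1$, we also have $\mathsf h(y)\le O(n)$. Thus $I(S;y)\le(2\delta+C/\ell+o(1))nu$. Letting $\delta\to0$ and $\ell\to\infty$ gives $I(S;y)=o(nu)$.

The entries of $S$ are independent, so by symmetry $I(S;y)\ge\lfloor\theta\binom n2\rfloor I(A_{12};y)$. For $p<\frac12$, the binary divergence satisfies [15]
$$\mathrm{KL}(x\,\|\,p)\ge\frac{\log((1-p)/p)}{1-2p}\,(x-p)^2.$$
Apply this at $x=\mathbb E[A_{12}\mid y]$ and use (2). We obtain
$$\rho_n\le(1+o(1))\frac{I(S;y)}{\theta nu}+\frac2{n-1},\tag{6}$$
which tends to zero. ∎

**Proof of (b).** Choose $x_*$, $\ell<\sup\psi$ and $\delta>0$ such that
$$\int\min(\psi,\ell)\,d\mu>1+\psi(x_*)+2\delta.$$
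Choose $\kappa$ as in Proposition 3, and let $S$ be trivial.

*The list contains $G$.* W.h.p., $\|w\|,\|\xi\|\le n$. Then $\tilde y$ lies in a box aligned with the eigenvectors of $L$, with sides $4n\max(h_k,\eta)$. The part of this box where $q_G$ is below $1/(n\cdot\text{volume})$ has probability at most $1/n$. So w.h.p.
$$q_G(\tilde y)\ge n^{-O(n)}\prod_k\max(h_k,\eta)^{-1}.\tag{7}$$
Since $q_S\ge\Pr(G)\,q_G$ and $\Pr(G)=e^{-(1+o(1))nu}$ on $\mathcal T_n$, we get $\log q_S(\tilde y)>nu(\psi(x_*)+\delta)$. Proposition 3 places $G$ in the list w.h.p. It also passes the test in line 5.

*Distant candidates fail the test.* Fix $\ell'\in(\ell,\sup\psi)$ and $\delta'>0$. Let $B_1=\{\psi\le\ell\}$ and $B_2=\{\psi\le\ell'\}$. Any $G'$ that passes the test satisfies
$$\|(\mathbf I-P_{B_2}(G'))y\|\le ne^{-u\ell'}.\tag{8}$$
Call $G'$ *distant* if $M=(\mathbf I-P_{B_2}(G'))P_{B_1}(G)$ has $\|M\|_F^2\ge2\delta'n$. In that case at least $\delta'n$ singular values of $M$ are at least $\sqrt{\delta'}$.

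Condition on a pair $(G,\tilde y)$ satisfying (7), which fixes the list. By Bayes' rule, the conditional density of $y$ is at most
$$\frac{V^n\eta^{-n}}{\det H\cdot q_G(\tilde y)}\le n^{O(n)}\prod_k\min(h_k,\eta)^{-1}.$$
When $\|w\|,\|\xi\|\le n$, the vector $y$ lies in a box determined by $(G,\tilde y)$, with sides $2n\min(h_k,\eta)$. On this box, its law is therefore at most $n^{O(n)}$ times the uniform law.

Along the range of $P_{B_1}(G)$, all sides equal $2n\eta$. Fix the other coordinates. For a distant $G'$, (8) confines $\delta'n$ orthogonal directions of this range to intervals of length $2ne^{-u\ell'}/\sqrt{\delta'}$. The probability that $y$ lies in the box and satisfies (8) is thus at most $n^{O(n)}e^{-\delta'(\ell'-\ell)nu}$. By Proposition 2 and a union bound, w.h.p. $\hat G$ is not distant.

Now let $\delta'\to0$ and $\ell'\downarrow\ell$, so that $\mu(B_2\setminus B_1)\to0$. Both $P_{B_1}(G)$ and $P_{B_1}(\hat G)$ have rank $(\mu(B_1)+o(1))n$. Hence $\|P_{B_1}(G)-P_{B_1}(\hat G)\|_F^2=o(n)$ in probability, and Lemma 2 shows that $\hat G$ errs on $o(nd)$ edges.

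The same bound holds in expectation, since both edge counts are $O(nd)$ in $L^2$. The conditional mean minimizes squared error, so $\mathbb E(A_{12}-\mathbb E[A_{12}\mid y])^2=o(p)$. By (2), $\rho_n\to1$. ∎

The threshold compares two quantities. Up to lower-order terms, the filter shrinks the volume available to the signal by a factor $e^{-\mathcal Anu}$, and there are about $e^{nu}$ graphs to tell apart. Even at $\mathcal A=0.99$, a signal is worth a vanishing fraction of a snapshot.

## 4. Examples

**Ideal low-pass filter.** Let the gain be $1$ at Laplacian eigenvalues up to $d$, and $n^{-cd}$ above $d$. Then $\psi=2c\,\mathbf 1\{x>0\}$, and $\mathcal A=c$ by the symmetry of $\mu$. The limiting exchange rate jumps from $0$ to $1$ at $c=1$.

**Heat diffusion.** Let $H=e^{-tL}$. If $t=c\sqrt d\log n$ for any fixed $c>0$, then up to scaling $\psi(x)=2cx$. So $\mathcal A=\infty$ and $\rho_n\to1$.

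In contrast, $\rho_n\to0$ if $t=o(\sqrt{d\log n})$. By the matrix Bernstein inequality, $\|L-\mathbb EL\|\le C\sqrt{d\log n}$ with probability at least $1-n^{-3}$. The matrix $\mathbb EL$ commutes with $L$, so on this event all eigenvalues of $e^{t\mathbb EL}H$ are $e^{o(u)}$. Conditionally on the event, comparing the entropy of $e^{t\mathbb EL}y$ with its entropy given $G$ yields $I(G;y)=o(nu)$. Removing the conditioning adds at most $\log2+1/n$. Now apply (6) with $\theta=1$.

**Consensus.** For the filter $H=(\mathbf I-\alpha L)^T$ simulated in [1], a direct argument gives exact recovery. It places no restriction on the community structure.

**Proposition 4.** *Fix $\delta\in(0,1)$. Let $\mathcal K$ be the class of graphs with $\alpha\|L\|\le1-\delta$ and $\|A-\bar A\|\le\beta$ for some symmetric $\bar A$ with zero diagonal and entries in $[0,\frac12]$. There is $C=C(\delta,V)$ such that, if $\alpha T\ge C\beta\log n$, some estimator satisfies*
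$$\Pr(\hat G\ne G,\ \|w\|\le n)\le n^{-10}\quad\text{for every }G\in\mathcal K.$$

**Proof.** Among the $G'\in\mathcal K$ with $\|H(G')^{-1}y\|\le n$, output one that minimizes $\det H(G')$. When $\|w\|\le n$, an error requires some $G'\neq G$ with $\det H'\le\det H$ to pass this test. Suppose that such a $G'$ differs from $G$ in $k$ edges.

The matrix $(A-\bar A)-(A'-\bar A')$ has norm at most $2\beta$, and its inner product with $L'-L$ is at least $k$. So the nuclear norm satisfies $\|L-L'\|_*\ge k/(2\beta)$.

Put $Y=\log(\mathbf I-\alpha L)\preceq0$, define $Y'$ likewise, and let $\Delta=T(Y-Y')$. The identity
$$e^Y-e^{Y'}=\int_0^1e^{tY}(Y-Y')e^{(1-t)Y'}dt$$
gives $\|\Delta\|_*\ge\alpha T\|L-L'\|_*$. Since $\operatorname{tr}\Delta\ge0$, the positive eigenvalues of $\Delta$ carry at least half of its nuclear norm.

Expand the logarithms in power series. The first $J$ terms of $\Delta$ have total rank at most $J^2k$. For a suitable $J=J(\delta)$, the rest has nuclear norm at most
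$$\alpha T\|L-L'\|_*\sum_{j>J}(1-\delta)^{j-1}\le\tfrac14\alpha T\|L-L'\|_*.$$
By Weyl's inequality, for some $j\le J^2k$ the top $j$ eigenvalues of $\Delta$ sum to at least $\alpha Tk/(8\beta)$.

For symmetric matrices, $\|e^{M+M'}\|\le\|e^Me^{M'}\|$ [16, Sec. IX.3]. Applied to $j$th exterior powers, this shows that the top $j$ singular values of $H'^{-1}H$ have product at least $e^{\alpha Tk/(8\beta)}$.

By the Cauchy–Binet formula, any $j$ orthonormal vectors have a $j\times j$ minor of modulus at least $n^{-j/2}$. So the projection of $w$ onto them has density at most $(V\sqrt n)^j$. Hence $G'$ passes the test with probability at most $(2Vn^{3/2})^je^{-\alpha Tk/(8\beta)}$. Summing over $k\ge1$ and the at most $n^{2k}$ graphs at distance $k$ completes the proof. ∎

Consider a bounded input and any SBM with edge probabilities at most $d/n$. With $\alpha=1/(40d)$, $\delta=\frac12$ and a suitable $\beta=O(\sqrt d)$, each graph lies in $\mathcal K$ with probability $1-O(n^{-10})$, by the Chernoff bound and [12, Thm. 5.2]. Thus $T=O(d^{3/2}\log n)$ steps suffice to recover all of $m\le n^9$ graphs w.h.p. Every high-probability guarantee for observed networks then transfers to the blind problem.

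The synthetic example of [1] has edge probabilities $4\log n/n$ and $4\gamma\log n/n$, uniform input, and $\alpha=1/(2d)$ with $d=2(1+\gamma)\log n$. Let $n\to\infty$ with $0.3\le\gamma<1$. Since $2(1+\gamma)(2\log2-1)>1$, the Chernoff bound keeps all degrees a constant factor below $2d$ w.h.p. The norm $\|L\|$ exceeds the maximum degree by at most $\|A-\mathbb EA\|+1=O(\sqrt d)$. So Proposition 4 applies once the order $5$ used there is raised to $C\log^{5/2}n$.

Exact recovery from one graph with edge probabilities $(a+o(1))\log n/n$ and $(b+o(1))\log n/n$ is possible when $(\sqrt a-\sqrt b)^2>2$ [5]. Applying this to the union of the decoded graphs, any fixed
$$m>\frac1{2(1-\sqrt\gamma)^2}$$
suffices. For large $n$, this means 6 signals at $\gamma=0.5$ and 190 at $\gamma=0.9$.

## 5. Discussion

For weak communities and the filters (1), the statistical cost of not observing the edges is decided by one number, the mean attenuation. The guarantees of [1, 2] can be improved all the way to the observed-network limit when this number exceeds the entropy per node. When it is smaller, every method remains an unbounded factor away from that limit.

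The positive results are information-theoretic. They rely on exhaustive search and on components of the signal that are superpolynomially small. The lower bound holds for any computational effort and also for noisy observations. We have not determined the rate at which $\rho_n$ vanishes, its behavior at $\mathcal A=1$, or the critical time for heat diffusion, where our bounds differ by a factor $\sqrt{\log n}$. Whether an efficient algorithm can reach the threshold is also open.
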